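\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{de}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The worst-case gain of the implicit discrete-time sliding mode controller
with a positive-definite decoupling matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
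The implicit equivalent-control based sliding mode controller is studied for linear systems
with a positive-definite, possibly nonsymmetric, decoupling matrix and a matched perturbation
bounded in the supremum norm. Let the numerical range of the matrix lie in a sector of half-angle
$\theta\in(0,\pi/2)$, and let $\chi$ bound the ratio of its norm to the least eigenvalue of its symmetric part.
The discrete-time sliding phase is shown to be reached in finite time, and kept, when the gain exceeds
the perturbation bound by a factor of order $(\chi(1+\ln\chi)^2)^{2\theta/(\pi+2\theta)}$,
whatever the number of inputs.
Periodic trajectories are constructed to show that this order, logarithm included, is optimal
in the worst case over such matrices of all sizes. The constants depend only on $\theta$.
\end{abstract}

\section{Introduction}

The implicit discretization of set-valued sliding mode controllers was introduced in \cite{AB10,ABO12}
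to remove numerical chattering. Huber, Acary and Brogliato \cite{HAB13,HAB16} combined it with an exact
discrete equivalent control and analysed the resulting multi-input closed loop. Extensions to uncertain
plants are given in \cite{MBC18}, and the field is surveyed in \cite{BP21}.

The central robustness result of \cite{HAB13} is its Proposition~2. Let $M\in\R^{p\times p}$ be the sampled
decoupling matrix, assumed positive-definite, and let $\beta$ be the least eigenvalue of its symmetric part.
Write $Mw_k$ for the effect of the perturbation on the sliding variable over one step, and $\alpha$ for the gain.
The proposition states that the discrete-time sliding phase is reached and kept if $\|Mw_k\|<\alpha\beta$
for all $k$. To cover every perturbation with $\|w_k\|_\infty\le\delta$, this condition requires
\begin{equation}\label{eq:old}
 \frac{\alpha}{\delta}>\max_{\|w\|_\infty\le1}\frac{\|Mw\|}{\beta}\ge\max(\chi,\sqrt p),
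 \qquad \chi=\frac{\|M\|}{\beta}.
\end{equation}
Indeed, an average over sign vectors bounds $\max\|Mw\|$ from below by the Frobenius norm of $M$.
A diagonal $M$ shows how much may be lost: the loop then splits into $p$ scalar loops, and $\alpha>\delta$ is enough.
This raises the question of how much gain the coupling between the inputs really costs.

In continuous time, the classical tools are a quadratic Lyapunov function for symmetric matrices and
the $\ell_1$ norm for nonsymmetric ones \cite{Utkin92}. Weighted $\ell_1$ norms lead to diagonal stability
conditions \cite{HKB00,MPZ23}. Geromel, Hsu and Nunes \cite[Theorem~1]{GHN25} use them to obtain a
matrix inequality for perturbations bounded in the Euclidean norm. For the present control law and
componentwise bounds, the diagonal entries of that inequality again force $\alpha>\sqrt p\,\delta$.
We are not aware of an earlier result which identifies the gain needed for nonsymmetric matrices.

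In this paper the worst-case gain is determined up to constants. Let $\Gamma(\theta,\chi)$ be the threshold
for $\alpha/\delta$ over all positive-definite matrices, of any size, whose numerical range lies in the sector
$|\arg\zeta|\le\theta$ and which satisfy $\|M\|/\beta\le\chi$. For $0<\theta<\pi/2$ we prove that
\begin{equation}\label{eq:main}
 \Gamma(\theta,\chi)\asymp\bigl(\chi(1+\ln\chi)^2\bigr)^{\frac{2\theta}{\pi+2\theta}},
\end{equation}
with constants depending only on $\theta$. Compared with \eqref{eq:old}, the dimension disappears and
the exponent of $\chi$ drops from $1$ to a value below $1/2$, for instance $1/3$ when $\theta=\pi/4$.
The sufficient condition is explicit and comes with a bound on the duration of the reaching phase.
The lower bound uses matrices whose size grows with $\chi$, so a given matrix may need less gain than \eqref{eq:main}.

The upper bound uses a fractional difference as a multiplier of O'Shea--Zames--Falb type \cite{OShea67,ZF68}.
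Such multipliers have been adapted to nonlinearities lying between two monotone bounds by reducing the
mass of their kernel \cite{Rantzer01,MS11,HCA22}. Here the kernel keeps its full mass, and the resulting loss of
positivity is estimated. The lower bound superposes shifted copies of scalar signals, an idea which comes from the
lossless S-procedure \cite{MT93}. Related constructions of periodic or lifted counterexamples for Lur'e systems
appear in \cite{SC20,KS22}.

The plant under study is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+B\bigl(u^{eq}(t)+u^s(t)+\xi(t)\bigr),\qquad \sigma(t)=Cx(t),
\end{equation}
where the sliding variable $\sigma$, both parts of the input and the perturbation $\xi$ take values in $\R^p$.
The discontinuous part is a sampled version of $u^s\in-\alpha\Sgn(\sigma)$, with $\alpha>0$.

Section~\ref{sec:ctrl} recalls the controller. Sufficient conditions on the gain are derived in
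Section~\ref{sec:stab}. Trajectories which never slide are constructed in Section~\ref{sec:per}.
The two are combined in Section~\ref{sec:gain} to prove \eqref{eq:main}, and Section~\ref{sec:conc} concludes.

\medskip\noindent\textbf{Notations}:
The Euclidean and spectral norms are written $\|\cdot\|$, and $x_+=\max(x,0)$.
The map $\Sgn$ acts componentwise, with $\Sgn(0)=[-1,1]$, whereas $\sgn(0)=0$.
A real matrix $M$ is positive-definite if $M_s=(M+M^T)/2$ is. In that case $\beta=\beta(M)$ is the least
eigenvalue of $M_s$, and $\|v\|_M^2=v^TM_sv$.
For a finitely supported sequence, $\hat y(\omega)=\sum_ky_ke^{-\ii k\omega}$.
For $0\le\theta<\pi/2$, $\Lambda_\theta$ is the closed convex cone $\{re^{\ii\phi}: r\ge0,\ |\phi|\le\theta\}$.

\begin{de}
Let $M\in\R^{p\times p}$ be positive-definite. Its \emph{angle} $\theta(M)$ is the least $\theta$ such that
$v^*Mv\in\Lambda_\theta$ for all $v\in\C^p$. We also set $\chi(M)=\|M\|/\beta(M)$.
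\end{de}

\begin{lem}\label{lem:matrix}
On positive-definite matrices, $\theta(\cdot)$ is continuous and smaller than $\pi/2$.
If $\theta(M)\le\theta<\pi/2$ and $\chi(M)\le\chi$, then for all $v\in\R^p$
\begin{equation}\label{eq:matrix}
 \|v\|\le\frac{\|v\|_M}{\sqrt\beta},\qquad
 \max(\|Mv\|,\|M^Tv\|)\le\frac{\sqrt{\chi\beta}}{\cos\theta}\|v\|_M,\qquad
 \|M^{-1}v\|\le\frac{\|v\|}{\beta}.
\end{equation}
\end{lem}
\begin{proof}
Write $M=M_s^{1/2}(I+W)M_s^{1/2}$ with $W$ skew-symmetric. Then $\tan\theta(M)=\|W\|$ and
$\|I\pm W\|=1/\cos\theta(M)$. Since $\|M_s\|\le\chi\beta$, the second inequality follows.
The other two follow from $\beta\|v\|^2\le v^TMv\le\|v\|\|Mv\|$.
\end{proof}

\section{The implicit discrete-time controller}\label{sec:ctrl}

Let $h>0$ be the timestep, $t_k=kh$, $B^*=\int_0^he^{A\tau}B\,\mathrm d\tau$ and $M=CB^*$.
Throughout, $M$ is assumed positive-definite. The inputs are constant on $[t_k,t_{k+1})$, and the equivalent part is
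$\bar u^{eq}_k=M^{-1}C(I-e^{Ah})x(t_k)$, as in \cite[Section~5]{HAB13}. With
\begin{equation}\label{eq:w}
 w_k=M^{-1}C\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-\tau)}B\xi(\tau)\,\mathrm d\tau,
\end{equation}
the sampled sliding variable obeys
\begin{equation}\label{eq:loop}
 \begin{cases}
  \widetilde\sigma_{k+1}=\bar\sigma_k+M\bar u^s_k,\qquad \bar u^s_k\in-\alpha\Sgn(\widetilde\sigma_{k+1}),\\
  \bar\sigma_{k+1}=\widetilde\sigma_{k+1}+Mw_k.
 \end{cases}
\end{equation}
For positive-definite $M$, the first line has exactly one solution $\bar u^s_k$ for each $\bar\sigma_k$
\cite[Lemmas~1, 3 and~4]{HAB13}. Following \cite{HAB13}, the system is in the \emph{discrete-time sliding phase}
at step $k$ if $\bar u_k^s\in(-\alpha,\alpha)^p$. From now on $\delta$ is a number such that
$\|w_k\|_\infty\le\delta$ for all $k$.

\begin{de}[Gain ratio]
The number $\Gamma(M)$ is the infimum of all $G\ge1$ with the following property: whenever $\alpha>G\delta$,
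every trajectory of \eqref{eq:loop}, for every sequence $w$ bounded by $\delta$, enters the discrete-time
sliding phase and stays in it. For $0\le\theta<\pi/2$ and $\chi\ge1$, $\Gamma(\theta,\chi)$ is the supremum
of $\Gamma(M)$ over all $p$ and all positive-definite $M\in\R^{p\times p}$ with $\theta(M)\le\theta$ and $\chi(M)\le\chi$.
\end{de}

It is convenient to work with the inclusion
\begin{equation}\label{eq:incl}
 z_k=z_{k-1}-Md_k,\qquad d_k\in\alpha\Sgn(z_k)+[-\delta,\delta]^p,\qquad k\ge1.
\end{equation}

\begin{lem}\label{lem:incl}
Let $\delta<\alpha$. Given a trajectory of \eqref{eq:loop} and a vector $w_{-1}\in[-\delta,\delta]^p$,
put $z_k=\bar\sigma_k-Mw_{k-1}$ for $k\ge0$.
\begin{enumerate}
\item[(a)] The sequence $z$ solves \eqref{eq:incl}, and every solution of \eqref{eq:incl} arises in this way.
\item[(b)] If $z_k=0$, then $z_j=0$ and $\bar u^s_j=-w_{j-1}\in(-\alpha,\alpha)^p$ for all $j\ge k$.
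\item[(c)] If the system is in the discrete-time sliding phase at step $k$, then $z_{k+1}=0$.
\end{enumerate}
\end{lem}
\begin{proof}
One has $z_{k+1}=\widetilde\sigma_{k+1}=z_k+M(\bar u^s_k+w_{k-1})$, which is \eqref{eq:incl} with
$d_{k+1}=-\bar u^s_k-w_{k-1}$. Conversely, any $d_{k+1}$ in \eqref{eq:incl} can be decomposed in this way, and
$\bar\sigma_k=z_k+Mw_{k-1}$ then solves \eqref{eq:loop}. If $z_k=0$, the input $-w_{k-1}$ solves the first line of
\eqref{eq:loop} with $\widetilde\sigma_{k+1}=0$, so (b) follows from uniqueness and induction.
Item (c) follows from the definition of $\Sgn$.
\end{proof}

\section{Stability properties}\label{sec:stab}

In this section $\theta(M)\le\theta<\pi/2$ and $\chi(M)\le\chi$. We take $w_{-1}=0$, so that $z_0=\bar\sigma_0$.

\subsection{Estimates from Lyapunov functions}

We first record what can be obtained from the two classical Lyapunov functions of \cite{Utkin92,HAB13}.
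Item (a) below is the discrete form of the usual argument for symmetric matrices.
In item (b), a suitable choice of subgradient removes the dimension from \eqref{eq:old}.

\begin{prop}\label{prop:lyap}
Let $\mu=\min(\chi,\sqrt\chi/\cos\theta)$.
\begin{enumerate}
\item[(a)] If $M$ is symmetric and $\alpha>\delta$, then $z_k=0$ for all $k\ge\|z_0\|/((\alpha-\delta)\beta)$.
\item[(b)] If $\alpha>\mu\delta$, then $z_k=0$ for all $k\ge\|z_0\|_1/((\alpha-\mu\delta)\beta)$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $k\ge1$ and $z_k\ne0$. For (a), the norm $V(z)=(z^TM^{-1}z)^{1/2}$ satisfies $V(z)\le\|z\|/\sqrt\beta$. By convexity,
\[
 V(z_k)-V(z_{k-1})\le-\langle z_k,d_k\rangle/V(z_k)\le-(\alpha-\delta)\sqrt\beta .
\]
For (b), define $g\in\Sgn(z_k)$ by $g_l=(d_k)_l/(\alpha+\delta)$ on the components where $(z_k)_l=0$.
Then $|(d_k)_l-\alpha g_l|\le\delta|g_l|$ for every $l$, and $\|g\|\ge1$.
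By Lemma~\ref{lem:matrix} and $\|M\|\le\chi\beta$, one has $\|M^Tg\|\|g\|\le\mu\|g\|_M^2$. Hence
\[
 \|z_k\|_1-\|z_{k-1}\|_1\le-\langle g,Md_k\rangle\le-\alpha\|g\|_M^2+\delta\|M^Tg\|\|g\|
 \le-(\alpha-\mu\delta)\beta\|g\|^2 .
\]
In both cases the claim follows by summation and Lemma~\ref{lem:incl}(b).
\end{proof}

\begin{remark}
The proof of (b) also gives finite-time reaching when $Mw_k$ is replaced by $Mw_k+e_k$, with
$\sup_k\|e_k\|<(\alpha-\mu\delta)\beta$. The additional term in the last display is at most
$\|g\|\sup_k\|e_k\|$, and Lemma~\ref{lem:incl}(b) still applies since $\|w_k+M^{-1}e_k\|_\infty<\alpha$.
The case $\delta=0$ is the condition of \cite[Proposition~2]{HAB13}, read with the uniform margin used in its proof.
\end{remark}

\subsection{A fractional multiplier}

Fix $\gamma$ with $2\theta/\pi<\gamma<1$ and put $\eta=\sin(\gamma\pi/2-\theta)$. For $m\ge0$ and $r\ge1$ define
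\[
 \tau_m=\prod_{l=1}^m\Bigl(1-\frac\gamma l\Bigr),\qquad
 c_r=\tau_{r-1}-\tau_r=\frac{\gamma\tau_{r-1}}{r},\qquad
 b_r=c_r-c_{r+1}=\frac{(1+\gamma)c_r}{r+1}.
\]
The $\tau_m$ are the Taylor coefficients of $(1-x)^{\gamma-1}$, with $\tau_0=1$.
From $(1-1/l)^\gamma\le1-\gamma/l\le e^{-\gamma/l}$ we get
\begin{equation}\label{eq:tau}
 (1-\gamma)\max(1,m)^{-\gamma}\le\tau_m\le(m+1)^{-\gamma},\qquad
 \sum_{l=0}^{m-1}\tau_l\le\frac{m^{1-\gamma}}{1-\gamma}.
\end{equation}
In particular $\sum_{r>m}c_r=\tau_m$, $\sum_{r\ge1}c_r=1$ and $\sum_{r>m}b_r=c_{m+1}$.
The first lemma concerns only the linear part of the loop.

\begin{lem}\label{lem:linear}
Let $y\colon\Z\to\R^p$ be such that $d_k=y_{k-1}-y_k$ has finite support, and let $z_k=My_k$. Put
\[
 Q=\sum_{j<k}c_{k-j}\langle d_k,z_k-z_j\rangle,\qquad
 E=\sum_k\|d_k\|_M^2+\sum_j\sum_{r\ge1}b_r\|y_{j+r}-y_j\|_M^2 .
\]
Then $E$ is finite and $Q\le-\eta E/(2\cos\theta)$.
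\end{lem}
\begin{proof}
Since $z_k-z_{k-r}=-M\sum_{m=0}^{r-1}d_{k-m}$, one has $-Q=\sum_k\sum_{m\ge0}\tau_m\langle d_k,Md_{k-m}\rangle$.
Moreover $\sum_j\|y_{j+r}-y_j\|_M^2=\sum_{k,l}(r-|k-l|)_+\langle d_k,M_sd_l\rangle$ and
$\sum_rb_r(r-m)_+=\tau_m$. It follows that $E=2\sum_k\sum_{m\ge0}\tau_m\langle d_k,M_sd_{k-m}\rangle$.
The integrable function $f(\omega)=(1-e^{-\ii\omega})^{\gamma-1}$ has Fourier series
$\sum_{m\ge0}\tau_me^{-\ii m\omega}$. With $\zeta(\omega)=\hat d(\omega)^*M\hat d(\omega)$, we therefore have
\[
 -Q=\frac1{2\pi}\int_{-\pi}^\pi\re(f\zeta)\,\mathrm d\omega,\qquad
 \frac E2=\frac1{2\pi}\int_{-\pi}^\pi\re f\,\re\zeta\,\mathrm d\omega .
\]
Now $\zeta\in\Lambda_\theta$ and $f\in\Lambda_{(1-\gamma)\pi/2}$. Hence
$\re(f\zeta)\ge(1-\tan\theta\cot(\gamma\pi/2))\re f\,\re\zeta$.
The factor in parentheses equals $\eta/(\cos\theta\sin(\gamma\pi/2))$, which is at least $\eta/\cos\theta$.
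\end{proof}

Without perturbation, the monotonicity of $\Sgn$ makes $Q$ nonnegative up to boundary terms.
The next lemma controls the loss due to the perturbation. Either a component of $d$ soon falls below its
switched level, which gives a positive term, or it keeps that level for a long time, which makes $E$ large.

\begin{lem}\label{lem:scalar}
Let $0<t\le1$ and $0\le\delta\le(1-\gamma)t^\gamma/8$. Let $(x_r)_{r\ge1}$ be a bounded real sequence and
$(\zeta_r)_{r\ge1}$ a real sequence such that
\[
 Y=\Bigl(\sum_rb_r(x_1+\dots+x_r)^2\Bigr)^{1/2},\qquad Z=\Bigl(\sum_rb_r\zeta_r^2\Bigr)^{1/2}
\]
are finite. Then there is an integer $\ell\ge0$ with $(1-\gamma)\ell^{1-\gamma}\le4Y^2$ such that, for all $\nu\ge0$,
\begin{equation}\label{eq:scalar}
 \sum_rc_r\bigl(\nu(1-x_r)_+-2\delta\min(\nu,|\zeta_r|)\bigr)\ge\frac{\nu\tau_\ell}4-\frac{t^{(1+\gamma)/2}}2\,YZ .
\end{equation}
\end{lem}
\begin{proof}
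Let $\ell\ge0$ be the least integer such that $4Y^2\le(\ell+1)\tau_\ell$. It exists by \eqref{eq:tau}.
If $\ell\ge1$, minimality gives $4Y^2>\ell\tau_{\ell-1}\ge(1-\gamma)\ell^{1-\gamma}$.
Since $c_r$ decreases, summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
 \sum_rc_r(1-x_r)_+&\ge\sum_rc_{\max(r,\ell+1)}(1-x_r)
 \ge\tau_\ell-\sum_{r>\ell}b_r(x_1+\dots+x_r)\\
 &\ge\tau_\ell-\sqrt{c_{\ell+1}}\,Y\ge\tau_\ell/2,
\end{align*}
where the last step uses $c_{\ell+1}\le\tau_\ell/(\ell+1)$.

We split the other sum at $R=\lfloor t\ell\rfloor$. One has $\tau_R\le t^{-\gamma}\tau_\ell/(1-\gamma)$.
This is clear if $\ell=0$, and it follows from \eqref{eq:tau} and $R+1>t\ell$ otherwise. Thus
\[
 2\delta\sum_{r>R}c_r\nu=2\delta\nu\tau_R\le\nu\tau_\ell/4 .
\]
Next, $c_r^2/b_r=\frac{\gamma(r+1)}{(1+\gamma)r}\tau_{r-1}\le\tau_{r-1}$. By \eqref{eq:tau} and the bound on $\ell$,
\[
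 2\delta\sum_{r\le R}c_r|\zeta_r|\le2\delta Z\Bigl(\frac{(t\ell)^{1-\gamma}}{1-\gamma}\Bigr)^{1/2}
 \le\frac{4\delta\,t^{(1-\gamma)/2}}{1-\gamma}YZ\le\frac{t^{(1+\gamma)/2}}2YZ .
\]
The three estimates yield \eqref{eq:scalar}.
\end{proof}

\subsection{Finite-time reaching in the perturbed case}

\begin{prop}\label{prop:upper}
Let $M$ be positive-definite with $\theta(M)\le\theta<\pi/2$ and $\chi(M)\le\chi$.
Let $2\theta/\pi<\gamma<1$ and $\eta=\sin(\gamma\pi/2-\theta)$. Suppose that
\begin{equation}\label{eq:gain}
 \alpha\ge G_\gamma(\theta,\chi)\,\delta,\qquad
 G_\gamma(\theta,\chi)\coloneqq1+\frac8{1-\gamma}\Bigl(\frac{4\chi}{\eta^2}\Bigr)^{\frac\gamma{1+\gamma}} .
\end{equation}
Then the system \eqref{eq:loop} is in the discrete-time sliding phase, with $\bar u^s_k=-w_{k-1}$ and
$\bar\sigma_k=Mw_{k-1}$, at every step
\begin{equation}\label{eq:time}
 k\ge\frac{100}{\eta(1-\gamma)^2}\left\lceil\frac{\|\bar\sigma_0\|_1}{(\alpha-\delta)\beta}\right\rceil .
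\end{equation}
\end{prop}
\begin{proof}
Divide $M$ by $\beta$, divide $d_k$, $\alpha$ and $\delta$ by $\alpha-\delta$, and divide $z_k$ by $(\alpha-\delta)\beta$.
We may thus assume that $\beta=1$ and $\alpha-\delta=1$.
With $t=(\eta^2/(4\chi))^{1/(1+\gamma)}\le1$, condition \eqref{eq:gain} reads $\delta\le(1-\gamma)t^\gamma/8$.
By Lemma~\ref{lem:incl}(b) we may assume $z_0\neq0$. Put $m_k=\lceil\|z_k\|_1\rceil$.

\emph{Step 1: extension of the trajectory.}
Fix $N\ge1$ and let $y_k=M^{-1}z_k$ for $0\le k\le N$. Extend this sequence by
\[
 y_k=(1+k/m_0)_+\,y_0\quad(k<0),\qquad y_k=y_N\quad(k>N).
\]
In Steps 2 and 3, $z_k=My_k$ and $d_k=y_{k-1}-y_k$ refer to the extended sequence, and $Q$, $E$ are as in
Lemma~\ref{lem:linear}. The inclusion \eqref{eq:incl} holds for $1\le k\le N$.
For $-m_0<k\le0$ one has $\|d_k\|=\|y_0\|/m_0\le1$ by \eqref{eq:matrix}. All other $d_k$ vanish.

\emph{Step 2: a lower bound on $Q$.}
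We treat one component and omit its index. Let $\nu_k=|z_k|$ for $k\le N$, $\nu_k=0$ for $k>N$, and $s_j=\sgn(z_j)$.
For every $k\ge1$ one has $d_kz_k\ge\nu_k$ and $|d_k|\le1+2\delta\le2$. We claim that, for $1\le j<k$,
\begin{equation}\label{eq:pair}
 d_k(z_k-z_j)\ge\nu_k-\nu_j+\nu_j(1-s_jd_k)_+-2\delta\min(\nu_j,|z_k-z_j|).
\end{equation}
If $k>N$, the left-hand side is zero and the right-hand side is nonpositive. If $k\le N$, put $x=s_jd_k$.
The left-hand side minus the first three terms on the right equals
\[
 (d_kz_k-\nu_k)-\nu_j(x-1)_+ .
\]
This is nonnegative when $x\le1$. When $x>1$, one has $d_kz_k=x\nu_k$, and the expression equals
$(x-1)(\nu_k-\nu_j)\ge-2\delta(\nu_j-\nu_k)_+$. This proves \eqref{eq:pair}. For the remaining pairs we use
\begin{align}
 d_k(z_k-z_j)&\ge\nu_k-2\nu_j&&(j\le0<k),\label{eq:pair2}\\
 d_k(z_k-z_j)&\ge-|z_0|\min(1,(k-j)/m_0)&&(j<k,\ -m_0<k\le0).\label{eq:pair3}
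\end{align}
Multiply \eqref{eq:pair}--\eqref{eq:pair3} by $c_{k-j}$ and sum. All the sums converge absolutely, because
$\nu$ and $d$ have finite support and $z$ is bounded. Since $\sum_rc_r=1$, the terms $\nu_k$ of
\eqref{eq:pair} and \eqref{eq:pair2} cancel the terms $-\nu_j$ of \eqref{eq:pair}.
The terms $-2\nu_j$ contribute at least $-2|z_0|\sum_{l<m_0}\tau_l$. The terms \eqref{eq:pair3} contribute
$-|z_0|\sum_rc_r\min(m_0,r)=-|z_0|\sum_{l<m_0}\tau_l$.

For each $j\ge1$ with $\nu_j>0$, what is left of \eqref{eq:pair} is the left-hand side of \eqref{eq:scalar}
with $\nu=\nu_j$, $x_r=s_jd_{j+r}$ and $\zeta_r=z_{j+r}-z_j$. The corresponding quantities are
\[
 Y_j^2=\sum_rb_r(y_{j+r}-y_j)^2,\qquad Z_j^2=\sum_rb_r(z_{j+r}-z_j)^2,
\]
and Lemma~\ref{lem:scalar} provides an integer $\ell_j$. Let $\sum'$ denote the sum over all components
and all $j\ge1$ with $\nu_j>0$. Using \eqref{eq:tau}, we obtain
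\begin{equation}\label{eq:Qlow}
 Q\ge-\frac{3m_0^{2-\gamma}}{1-\gamma}+\frac14{\sum}'\nu_j\tau_{\ell_j}-\frac{t^{(1+\gamma)/2}}2{\sum}'Y_jZ_j .
\end{equation}

\emph{Step 3: a bound independent of $N$.}
By \eqref{eq:matrix}, $\sum'(d_j^2+Y_j^2)\le E$ and $\sum'Z_j^2\le\chi E/\cos^2\theta$.
Since $t^{(1+\gamma)/2}\sqrt\chi=\eta/2$, the last term of \eqref{eq:Qlow} is at least $-\eta E/(4\cos\theta)$.
Comparison with Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:energy}
 \eta E+{\sum}'\nu_j\tau_{\ell_j}\le\frac{12\,m_0^{2-\gamma}}{1-\gamma}.
\end{equation}
For $\nu,L>0$ one has $\nu^{1-\gamma}\le\nu L^{-\gamma}+L^{1-\gamma}$. Take $L=\max(1,\ell_j)$, and note that
$|d_j|\ge1$ when $\nu_j>0$. By \eqref{eq:tau} and the bound on $\ell_j$,
\[
 1+\nu_j^{1-\gamma}\le\frac{\nu_j\tau_{\ell_j}}{1-\gamma}+2+\frac{4Y_j^2}{1-\gamma}
 \le\frac4{1-\gamma}\bigl(\nu_j\tau_{\ell_j}+d_j^2+Y_j^2\bigr).
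\]
The subadditivity of $x\mapsto x^{1-\gamma}$ and \eqref{eq:energy} now yield
\begin{equation}\label{eq:sum}
 \sum_{j=1}^Nm_j^{1-\gamma}\le{\sum}'(1+\nu_j^{1-\gamma})\le Km_0^{2-\gamma},\qquad K=\frac{48}{\eta(1-\gamma)^2}.
\end{equation}

\emph{Step 4: the reaching time.}
Return to the original trajectory and let $N\to\infty$. The estimate \eqref{eq:sum} can be applied from any initial step.
Hence $V_k=\sum_{j\ge k}m_j^{1-\gamma}$ satisfies $V_k\le(K+1)m_k^{2-\gamma}$ whenever $z_k\ne0$.
With $\rho=1/(2-\gamma)$, this means $V_k-V_{k+1}\ge(V_k/(K+1))^{1-\rho}$. By concavity,
\[
 V_k^\rho-V_{k+1}^\rho\ge\rho V_k^{\rho-1}(V_k-V_{k+1})\ge\rho(K+1)^{\rho-1}.
\]
As $V_0^\rho\le(K+1)^\rho m_0$, there are at most $2(K+1)m_0$ steps with $z_k\ne0$.
Lemma~\ref{lem:incl}(b) gives the result.
\end{proof}

The condition can be stated on the continuous-time data when the timestep is small.

\begin{coro}\label{coro:plant}
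Let $CB$ be positive-definite, $\theta=\theta(CB)$ and $\chi=\chi(CB)$. Let $\xi$ be measurable with
$\|\xi(t)\|_\infty\le\delta_0$ for all $t$. Suppose that $\alpha>G_\gamma(\theta,\chi)\delta_0$ for some
$\gamma\in(2\theta/\pi,1)$. Then there are $h^*>0$ and $K^*>0$ such that, for all $h\in(0,h^*]$, the sampled
closed loop is in the discrete-time sliding phase at all times $t\ge T^*\coloneqq K^*(\|\sigma(0)\|_1+h^*)$.
If $\xi$ is uniformly continuous, then $\bar u^s\to-\xi$ uniformly on $[T^*,\infty)$ as $h\to0$.
\end{coro}
\begin{proof}
As $h\to0$, $M/h\to CB$. Hence $M$ is positive-definite for small $h$, and $\theta(M)\to\theta$, $\chi(M)\to\chi$,
$\beta(M)/h\to\beta(CB)$. Moreover $hM^{-1}Ce^{A\tau}B=I+O(h)$ uniformly for $\tau\in[0,h]$.
By \eqref{eq:w}, $w_k$ differs from the mean of $\xi$ on $[t_k,t_{k+1}]$ by $O(h)\delta_0$.
Thus \eqref{eq:gain} holds for small $h$, with the parameters of $M$ and $\delta=(1+O(h))\delta_0$.
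Multiplying \eqref{eq:time} by $h$ and adding two steps gives $T^*$.
The last claim follows from $\bar u^s_k=-w_{k-1}$.
\end{proof}

\begin{remark}
Corollary~\ref{coro:plant} gives the conclusions of \cite[Propositions~2 and~3]{HAB13} under the new gain condition.
The diagonal weights of \cite{HKB00,GHN25} can also be used. If $D$ is a positive diagonal matrix, replacing
$\bar\sigma$ by $D\bar\sigma$ changes $M$ into $DM$ and leaves $\bar u^s$ and $w$ unchanged.
The results of this section may therefore be applied to any positive-definite matrix $DM$.
\end{remark}

\section{Periodic trajectories}\label{sec:per}

We now construct matrices for which a smaller gain fails. In this section
\[
 0<\theta<\pi/2,\qquad\gamma=2\theta/\pi,\qquad\varepsilon=\min(\gamma,1-\gamma),\qquad\alpha=1,\qquad0<\delta<1.
\]
The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\theta$.

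\subsection{From scalar signals to a matrix}

The trajectory is chosen first, and the matrix is then fitted to it.

\begin{de}[Pulses and their spectra]
A \emph{pulse} is a pair $(y,z)$ of finitely supported real sequences on $\Z$ such that $z\ge0$ and,
with $d_k=y_{k-1}-y_k$,
\[
 |d_k|\le1+\delta\ \text{ for all }k,\qquad d_k\ge1-\delta\ \text{ whenever }z_{k-1}+z_k>0 .
\]
A \emph{family} is a finite list of pulses $(y^l,z^l)$ with weights $\kappa_l>0$. Its \emph{spectra} are
\[
 \cX=\sum_l\kappa_l\,\overline{\hat y^l}\,\hat z^l,\qquad
 \cY=\sum_l\kappa_l|\hat y^l|^2,\qquad\cZ=\sum_l\kappa_l|\hat z^l|^2 .
\]
\end{de}

Spectra add when families are joined. For $u,\kappa>0$, multiplying all the weights by $\kappa$ and all the $z^l$
by $u/\kappa$ produces a family with spectra
\begin{equation}\label{eq:rescale}
 \bigl(u\cX,\ \kappa\cY,\ u^2\kappa^{-1}\cZ\bigr).
\end{equation}

\begin{lem}\label{lem:real}
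Suppose that a family satisfies, at every frequency,
\[
 \cX\in\Lambda_\theta\setminus\{0\},\qquad\cY\le K_y|\cX|,\qquad\cZ\le K_z|\cX| .
\]
Then there is a real positive-definite matrix $M$ with $\theta(M)\le\theta$ and $\chi(M)\le12K_yK_z/\cos\theta$
for which \eqref{eq:incl} has a nonzero periodic solution. In particular $\Gamma(M)\ge1/\delta$.
\end{lem}
\begin{proof}
Choose $T$ such that $T\kappa_l\ge1$ for all $l$. Replace the $l$-th pulse by $n_l=\lceil T\kappa_l\rceil$ copies of
$(y^l,T\kappa_lz^l/n_l)$, each of weight one. The new family satisfies the hypotheses with $2K_y$ in place of $K_y$.
Let $J$ be its size, and let $Y(\omega),Z(\omega)\in\C^J$ collect the transforms of its pulses.
Its spectra are $\cX=Y^*Z$, $\cY=\|Y\|^2$ and $\cZ=\|Z\|^2$. The Cauchy--Schwarz inequality gives $2K_yK_z\ge1$.
Borrowing the form of the BFGS update, define
\[
 M_\omega=\frac{ZZ^*}{\overline{\cX}}+K_z\Bigl(I-\frac{YY^*}{\|Y\|^2}\Bigr).
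\]
Then $M_\omega Y=Z$, $\|M_\omega\|\le2K_z$ and $M_{-\omega}=\overline{M_\omega}$.
For $v=sY+v_\perp$ with $Y^*v_\perp=0$, put $H=|Z^*v|^2/|\cX|+K_z\|v_\perp\|^2$. One has
\[
 v^*M_\omega v=|Z^*v|^2/\overline{\cX}+K_z\|v_\perp\|^2\in\Lambda_\theta,\qquad\re(v^*M_\omega v)\ge H\cos\theta .
\]
From $s\overline{\cX}=Z^*v-Z^*v_\perp$ we get $|s|^2|\cX|\le2H$. Hence $\|v\|^2\le4K_yH+H/K_z\le6K_yH$.

Take an integer $P$ such that all the pulses are supported in $|k|<P/2-1$, and extend them $P$-periodically.
Let $M$ be the block circulant matrix on $(\R^J)^{\Z/P\Z}$ with symbol $M_\omega$ at $\omega\in(2\pi/P)\Z$.
It is real and unitarily similar to the direct sum of these blocks, which gives the bounds on $\theta(M)$ and $\chi(M)$.
Let $\mathbf y_k=(y^l_{k+r})_{l,r}$ and $\mathbf z_k=(z^l_{k+r})_{l,r}$, where $1\le l\le J$ and $r\in\Z/P\Z$.
Since $M_\omega Y=Z$ and $M$ commutes with cyclic shifts, $\mathbf z_k=M\mathbf y_k$ for all $k$.
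By the definition of a pulse, $\mathbf z$ solves \eqref{eq:incl} with $d_k=\mathbf y_{k-1}-\mathbf y_k$.
It is periodic, and it never vanishes because $\cX\ne0$.
By Lemma~\ref{lem:incl}(a) and (c), the corresponding trajectory of \eqref{eq:loop} is never in the sliding phase.
\end{proof}

The family will be built from tents. For an integer $n\ge1$, the tent $T_n(k)=(n-|k|)_+$ has the transform
$\Phi_n(\omega)=\sin^2(n\omega/2)/\sin^2(\omega/2)$. Let $q\ge1$ be an integer and $R=2^{3q}$.
For $\omega\in[-\pi,\pi]$ put
\[
 \lambda=\min(\pi/|\omega|,2^{6q}),\qquad m=\lfloor\log_2\lambda\rfloor\in\{0,\dots,6q\},\qquad
 D_j=\lambda^{2+\gamma}\,2^{-\varepsilon|m-j|}.
\]
Thus $m$ indexes the dyadic frequency band which contains $\omega$. We shall use the elementary bounds
\begin{equation}\label{eq:fejer}
 \Phi_n\lesssim\min(n,\lambda)^2\ \text{ if }n\le2^{6q+1},\qquad\Phi_n\gtrsim n^2\ \text{ if }n|\omega|\le3\pi/2,
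\end{equation}
and
\begin{equation}\label{eq:env}
 \min(2^j,\lambda)^4\lesssim2^{(2-\gamma)j}D_j .
\end{equation}

\subsection{Nominal pulses}

The first pulses do not use the perturbation. Their cross spectrum has a positive real surplus in band $j+q$,
and an error concentrated around band $j$.

\begin{lem}\label{lem:nominal}
There is $c>0$, depending only on $\theta$, with the following property.
For $0\le j\le5q$, $n=2^j$ and $N=2^{j+q}$, there is a family whose spectra satisfy
\[
 \cX_j=S_j+c\lambda^{2+\gamma}\mathbf 1_{\{m=j+q\}}+O(D_j),\qquad
 \cY_j\lesssim N^{2-\gamma}D_{j+q},\qquad\cZ_j\le n^{2\gamma-2}\lambda^2 .
\]
Here $S_j\in\Lambda_\theta$ at every frequency, and $\re S_j\gtrsim\lambda^{2+\gamma}$ when $j\le m\le j+q$.
\end{lem}
\begin{proof}
Let $a_k$ be the Taylor coefficients of $(1-x)^{-\gamma}$. They are positive and decreasing, and
$a_k\le(k+1)^{\gamma-1}$ by \eqref{eq:tau} with $1-\gamma$ in place of $\gamma$. Put
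\[
 z_k=a_k(1-k/N)\ \text{ for }n\le k<N,\qquad z_k=0\ \text{ otherwise}.
\]
The family consists of the pairs $(T_L,z)$ for $N\le L<2N$, each of weight $1/N$.
They are pulses, since $d_k=1$ for $1\le k\le N$ and $|d_k|\le1$ everywhere.
The bound on $\cY_j$ follows from \eqref{eq:fejer} and \eqref{eq:env}. Summation by parts gives
\begin{equation}\label{eq:abel}
 |\hat z|\le z_n\min(N,\pi/|\omega|)\le n^{\gamma-1}\lambda,
\end{equation}
which is the bound on $\cZ_j$.

One has $\cX_j=\Psi\hat z$, where $\Psi=N^{-1}\sum_L\Phi_L$. We claim that $\Psi\asymp\min(N,\lambda)^2$.
The upper bound is \eqref{eq:fejer}. If $|\omega|\le\pi/N$, the terms with $L\le3N/2$ give the lower bound.
Otherwise the mean of $\cos(L\omega)$ has modulus at most $1/(N\sin(\pi/(2N)))\le1/\sqrt2$, so that
$\Psi\gtrsim\omega^{-2}$.

If $m<j$, take $S_j=0$. By \eqref{eq:abel}, $|\cX_j|\lesssim n^{\gamma-1}\lambda^3\lesssim D_j$.
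Suppose now that $m\ge j$, and introduce the Fej\'er mean of $F(\omega)=(1-e^{-\ii\omega})^{-\gamma}$:
\[
 F_N(\omega)=\sum_{k=0}^{N-1}a_k(1-k/N)e^{-\ii k\omega}
 =\frac1{2\pi N}\int_{\R/2\pi\Z}\Phi_N(\omega-\omega')F(\omega')\,\mathrm d\omega' .
\]
Then $|\hat z-F_N|\le\sum_{k<n}a_k\lesssim n^\gamma$. Hence
$\cX_j=\Psi F_N+O(n^\gamma\lambda^2)=\Psi F_N+O(D_j)$.
Since $\gamma\pi/2=\theta$, the function $F$ takes values in $\Lambda_\theta$, and so does $F_N$.
Moreover $\re F(\omega')\ge|\omega'|^{-\gamma}\cos\theta$.

For $m\ne j+q$, take $S_j=\Psi F_N$. If $j\le m<j+q$, then $\lambda<N$. On the interval $|\omega'-\omega|\le1/N$ one has
$\Phi_N(\omega-\omega')\gtrsim N^2$ and $|\omega'|\le(\pi+1)/\lambda$.
Thus $\re F_N\gtrsim\lambda^\gamma$ and $\re S_j\gtrsim\lambda^{2+\gamma}$.

If $m=j+q$, then $\lambda\asymp N$ and $|\omega|\le\pi/N$. By \eqref{eq:fejer}, $\Phi_N(\omega-\omega')\ge c'N^2$ on the
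interval $|\omega'|\le\pi/(2N)$, with an absolute constant $c'>0$. Subtracting $c'N^2$ on this interval leaves a
nonnegative kernel. The integral of $F$ over the interval is real by symmetry, and it is $\gtrsim N^{\gamma-1}$.
Therefore $\Psi F_N-2c\lambda^{2+\gamma}\in\Lambda_\theta$ for a suitable $c>0$.
Take $S_j=\Psi F_N-c\lambda^{2+\gamma}$.
\end{proof}

\subsection{Perturbed pulses}

The second pulses use the perturbation to add a fast ripple to a slow tent.
They have a surplus in band $j$, and an error concentrated around band $j+3q$.

\begin{lem}\label{lem:perturbed}
For $0\le j<2q$, $n=2^j$ and $N=Rn$, there is a family whose spectra satisfy
\[
 \cX'_j=P_j+O(D_{j+3q}),\qquad\cY'_j\lesssim N^{2-\gamma}D_{j+3q},\qquad\cZ'_j\lesssim N^{\gamma-2}R^{1+\gamma}D_j .
\]
Here $P_j$ is real and nonnegative, and $P_j\gtrsim\delta R^\gamma\lambda^{2+\gamma}$ when $m=j$.
\end{lem}
\begin{proof}
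For $s\in\{-1,1\}^R$ let $g_k=\sum_{l=1}^Rs_lT_n(k-N-(2l-1)n)$. This sequence is supported in $[N,3N]$ and satisfies
$|g_k|\le n$ and $|g_k-g_{k-1}|\le1$. Put
\[
 y_k=T_{4N}(k)+\delta g_k,\qquad z_k=N^{\gamma-2}T_{2N}(k-2N)+N^{\gamma-1}g_k/n .
\]
Since $T_{2N}(k-2N)\ge N$ on $[N,3N]$, $z$ is nonnegative. It is supported in $(0,4N)$.
Also $|d_k-1|\le\delta$ for $1\le k\le4N$, and $|d_k|\le1$ elsewhere. Hence $(y,z)$ is a pulse.
Give each choice of $s$ the weight $2^{-R}$. The mean of $\hat g$ is zero and the mean of $|\hat g|^2$ is $R\Phi_n^2$. Therefore
\begin{align*}
 \cX'_j&=\delta N^{\gamma-1}n^{-1}R\,\Phi_n^2+N^{\gamma-2}e^{-2\ii N\omega}\Phi_{2N}\Phi_{4N},\\
 \cY'_j&=\Phi_{4N}^2+\delta^2R\,\Phi_n^2\lesssim N^{2-\gamma}D_{j+3q}+Rn^{2-\gamma}D_j,\\
 \cZ'_j&=N^{2\gamma-4}\Phi_{2N}^2+N^{2\gamma-2}n^{-2}R\,\Phi_n^2\lesssim N^{\gamma-2}\bigl(D_{j+3q}+R^{1+\gamma}D_j\bigr),
\end{align*}
by \eqref{eq:fejer} and \eqref{eq:env}. The quantities $D_j$ and $D_{j+3q}$ differ by a factor of at most
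$R^\varepsilon\le R^{1-\gamma}$, which gives the bounds on $\cY'_j$ and $\cZ'_j$.
Let $P_j$ be the first term of $\cX'_j$. The second term is $O(D_{j+3q})$.
If $m=j$, then $\lambda\asymp n$ and $\Phi_n\gtrsim n^2$, so $P_j\gtrsim\delta R^\gamma n^{2+\gamma}$.
\end{proof}

\subsection{Superposition of both kinds of pulses}

The weights are now chosen so that the surplus absorbs the error in every band.
The overlap of the nominal families produces the factor $q^{-2}$ below, and hence the logarithm in \eqref{eq:main}.

\begin{prop}\label{prop:lower}
Let $0<\theta<\pi/2$ and $\gamma=2\theta/\pi$. For every integer $q\ge q_0(\theta)$ and $R=2^{3q}$,
there is a real positive-definite matrix $M$ such that
\[
 \theta(M)\le\theta,\qquad\chi(M)\lesssim R^{1+\gamma}q^{-2},\qquad\Gamma(M)\gtrsim R^\gamma .
\]
\end{prop}
\begin{proof}
Let $b>0$ be a constant to be chosen, and let $q$ be so large that $e^{b/q}\le2^{\varepsilon/2}$. For $j\ge0$ put
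\[
 u_j=(j+1)e^{-bj/q},\qquad v_j=(j+1)e^{-5b}.
\]
Rescale the $j$-th nominal family as in \eqref{eq:rescale}, with $u=u_j$ and $\kappa=N^{\gamma-2}$.
Rescale the $j$-th perturbed family with $u=v_j$ and $\kappa=q^2N^{\gamma-2}$.
In each case $N$ is the number attached to that family.
Let $\cX,\cY,\cZ$ be the spectra of the union of all these families.

\emph{Step 1: the sector condition.}
By Lemmas~\ref{lem:nominal} and~\ref{lem:perturbed}, $\cX=\sum_ju_jS_j+P+\Delta$, where $P\ge0$ collects the real
surpluses and $\Delta$ collects the errors. One has $v_j\le u_{j+3q}$ for $j<2q$, and
$u_j\le u_m(1+|m-j|)2^{\varepsilon|m-j|/2}$ for all $j$. Summing over $j$ gives
\[
 |\Delta|\le K_1u_m\lambda^{2+\gamma},
\]
where $K_1$ depends on $\theta$ but not on $b$.
If $m\ge2q$, the nominal family of index $m-q$ contributes to $P$, and $u_{m-q}\ge e^bu_m/2$.
If $m<2q$, the perturbed family of index $m$ contributes, and $v_m\ge e^{-5b}u_m$.
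Hence, with a constant $K_2>0$ which does not depend on $b$ either,
\[
 P\ge K_2\min\bigl(e^b,\ e^{-5b}\delta R^\gamma\bigr)u_m\lambda^{2+\gamma}.
\]
Fix $b=b(\theta)$ such that $K_2e^b\sin\theta\ge K_1$, and set
\[
 \delta=e^{6b}R^{-\gamma},
\]
which is smaller than $1$ for large $q$. Then $|\Delta|\le P\sin\theta$, so $P+\Delta\in\Lambda_\theta$.
Consequently $\cX\in\Lambda_\theta$ and $\re\cX\ge\sum_ju_j\re S_j$.
From now on $u_j\asymp v_j\asymp j+1$ for $j\le6q$.

\emph{Step 2: a lower bound on $\re\cX$.}
For $0\le j\le6q$ put $H_j=(j+1)^2(6q+1-j)/q$. By Lemma~\ref{lem:nominal},
\[
 \re\cX\gtrsim\lambda^{2+\gamma}\sum_{j=\max(0,m-q)}^{\min(m,5q)}(j+1)\gtrsim H_m\lambda^{2+\gamma}.
\]
Indeed, for $m\le5q$ the sum is at least $(\min(m,q)+1)^2/2$.
For $m>5q$ it has $6q+1-m$ terms, each at least $4q$.
Note that $H_j\ge1$ for all $j$, that $H_j\ge(j+1)^2$ for $j\le5q$, and that $H_j\le H_m(1+|m-j|)^3$. Therefore
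\begin{equation}\label{eq:HD}
 \lambda^2\le\sum_{j=0}^{6q}H_jD_j\lesssim H_m\lambda^{2+\gamma}\lesssim\re\cX .
\end{equation}

\emph{Step 3: the other two spectra.}
By \eqref{eq:rescale}, the two lemmas and \eqref{eq:HD},
\[
 \cY\lesssim\sum_{j\le5q}D_{j+q}+q^2\sum_{j<2q}D_{j+3q}\lesssim\re\cX .
\]
For a nominal family, $N^{2-\gamma}n^{2\gamma-2}=2^{(2-\gamma)q+\gamma j}\le2^{(2+4\gamma)q}$. Hence
\[
 \cZ\lesssim q^32^{(2+4\gamma)q}\lambda^2+\frac{R^{1+\gamma}}{q^2}\sum_{j<2q}(j+1)^2D_j
 \lesssim\frac{R^{1+\gamma}}{q^2}\re\cX,
\]
because $R^{1+\gamma}=2^{(3+3\gamma)q}$ and $2+4\gamma<3+3\gamma$.
Lemma~\ref{lem:real} applies with $K_y\lesssim1$ and $K_z\lesssim R^{1+\gamma}q^{-2}$.
It gives the required matrix, with $\Gamma(M)\ge1/\delta=e^{-6b}R^\gamma$.
\end{proof}

\begin{remark}
These oscillations are not caused by sampling. Take $A=0$, $B=I$ and $C=M$ in \eqref{eq:plant}.
By the definition of a pulse, the piecewise linear interpolant of $\mathbf z$ solves
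$\dot\sigma\in M(-\Sgn(\sigma)+[-\delta,\delta]^p)$. When $1/h$ is an integer, its samples solve \eqref{eq:incl}
for the matrix $CB^*=hM$, with an amplitude independent of $h$.
Requiring $\xi$ to be continuous, as in \cite{HAB13}, only affects the constants.
Any sequence $w$ bounded by $\delta$ is the sequence of means over the sampling intervals of a continuous function bounded by $2\delta$.
\end{remark}

\section{The worst-case gain}\label{sec:gain}

\begin{thm}\label{thm:main}
For every $\theta\in(0,\pi/2)$ there are constants $0<k_\theta\le K_\theta<\infty$ such that, for all $\chi\ge1$,
\[
 k_\theta\bigl(\chi(1+\ln\chi)^2\bigr)^{\frac{2\theta}{\pi+2\theta}}
 \le\Gamma(\theta,\chi)\le
 K_\theta\bigl(\chi(1+\ln\chi)^2\bigr)^{\frac{2\theta}{\pi+2\theta}} .
\]
Moreover $\Gamma(\theta,\chi)\le\min(\chi,\sqrt\chi/\cos\theta)$, and $\Gamma(0,\chi)=1$.
\end{thm}
\begin{proof}
The last sentence follows from Proposition~\ref{prop:lyap}. Put $\gamma_0=2\theta/\pi$, so that the exponent is
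$\gamma_0/(1+\gamma_0)$.

For the upper bound, let $L=2+\ln\chi$ and apply Proposition~\ref{prop:upper} with
$\gamma=\gamma_0+(1-\gamma_0)/L$. Then
\[
 1-\gamma\ge\frac{1-\gamma_0}2,\qquad\eta\ge\frac{1-\gamma_0}L,\qquad
 \frac\gamma{1+\gamma}\le\frac{\gamma_0}{1+\gamma_0}+\frac1L .
\]
Since $(\chi L^2)^{1/L}$ is bounded, $G_\gamma(\theta,\chi)\lesssim(\chi L^2)^{\gamma_0/(1+\gamma_0)}$.

For the lower bound, $\Gamma(\theta,\chi)\ge1$ covers any bounded range of $\chi$.
Let $K$ be the constant in the bound on $\chi(M)$ in Proposition~\ref{prop:lower}.
For large $\chi$, take the largest $q\ge q_0$ such that $R=2^{3q}$ satisfies $KR^{1+\gamma_0}q^{-2}\le\chi$.
Maximality gives $R^{1+\gamma_0}\gtrsim\chi q^2$, and in particular $q\gtrsim1+\ln\chi$. Hence
\[
 \Gamma(\theta,\chi)\gtrsim R^{\gamma_0}\gtrsim\bigl(\chi(1+\ln\chi)^2\bigr)^{\gamma_0/(1+\gamma_0)}.\qedhere
\]
\end{proof}

\begin{remark}
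The numerical constants in \eqref{eq:gain} have not been optimized, and Proposition~\ref{prop:lyap}(b) is the better
bound for moderate $\chi$. The theorem also takes the switching functions as given.
If the designer may replace $C$ by $M^{-1}C$, the decoupling matrix becomes the identity and
Proposition~\ref{prop:lyap}(a) applies.
\end{remark}

\section{Conclusion}\label{sec:conc}

The gain required by the implicit sliding mode controller has been analysed for positive-definite decoupling
matrices and matched perturbations bounded componentwise. A fractional multiplier gives a sufficient condition
which does not involve the number of inputs, with a reaching time that stays bounded as the timestep vanishes.
For every fixed angle in $(0,\pi/2)$, periodic trajectories show that the dependence of this condition on the
conditioning of the matrix is optimal up to a constant, in the worst case over all dimensions.
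The best constants, and the corresponding order for a fixed number of inputs, are not determined here.

\end{document}
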